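\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Stable Densities Cross Their Reflections at Most Once:\\ Correntropy Based Regression under Skewed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correntropy based regression approaches the conditional mode at small scales and the conditional mean at large scales. What it learns in between depends on how the noise density $p$ compares with its mirror images. We settle this comparison for every asymmetric stable law: for each $c$, the function $p(c+x)-p(c-x)$ changes sign at most once on $x>0$. More precisely, at every height the density is strictly steeper on its light side than on its heavy side. Taking $c$ to be the mode solves the open problem of the perfect skewness of stable densities. We also prove the single crossing property for all generalized gamma convolutions. For all these noise laws, the target of correntropy based regression moves strictly monotonically from the mode to the mean, and exactly one scale yields the median. A related monotonicity holds for a broad family of bounded nonconvex losses.
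\end{abstract}

\section{Introduction and Preliminaries}
Consider the regression model
\begin{align}\label{model}
Y=f^\star(X)+\varepsilon,
\end{align}
where $X$ ranges over a compact set $\mathcal X\subset\R^d$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample. If the noise is symmetric and unimodal, all the usual losses have the same target. If it is skewed, the target depends on the loss and on the scale at which the loss is applied. Changing a tuning parameter then changes the function being estimated. This paper describes that dependence for stable noise and for a large class of noise laws with one-sided jumps.

\subsection{MCCR and the Skewness of the Noise}
Maximum correntropy criterion based regression (MCCR) \cite{liu,fhsys} is the scheme
\begin{align}\label{mccr}
f_{\mathbf z,\sigma}=\arg\max_{f\in\mathcal H}\frac1n\sum_{i=1}^n\exp\Big(-\frac{(y_i-f(x_i))^2}{\sigma^2}\Big),
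\end{align}
with $\mathcal H\subset C(\mathcal X)$ compact and $\sigma>0$. Feng \cite{feng} presents it as a single method for three location functions. It learns the mean as $\sigma\to\infty$, the mode as $\sigma\to0$ \cite{ffs}, and the median at a fixed $\sigma$ if the noise is symmetric stable \cite{fy}. In the last case the median is just the center of symmetry. Feng asks whether this restriction can be relaxed, which $\sigma$ should then be used, and whether other quantiles can be reached.

These are questions about the noise density $p$. Put
\[
u_c(x)=p(c+x)-p(c-x).
\]
If $\ell$ is a bounded even loss with bounded continuous derivative, the risk $R_\sigma(c)=\E\,\ell((\varepsilon-c)/\sigma)$ satisfies
\begin{align}\label{risk}
R_\sigma'(c)=-\frac1\sigma\int_0^\infty \ell'(x/\sigma)\,u_c(x)\dd x .
\end{align}
So the sign pattern of $u_c$ governs all such losses at all scales.

Stable densities are unimodal \cite{yamazato} and bell-shaped \cite{simonbell,kw}, but the signs of $u_c$ have been unknown even when $c$ is the mode $M$. The inequality $u_M>0$ is called \emph{perfect skewness}. Hasebe, Simon and Wang \cite{hsw} prove it for a class of one-sided densities arising in free probability, and record it as a challenging open problem for classical stable densities. To our knowledge the question goes back to Hall \cite{hall}. Even the ordering of the mode, median and mean of stable laws is listed as open in \cite{simon,hsw}.

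Slope and single crossing conditions are classical sufficient conditions for that ordering; see \cite{runnenburg}. They have been checked from explicit formulas for particular laws, such as the L\'evy and chi-squared laws \cite{knpw}. Gaunt and Ouimet \cite{go} recently obtained the ordering for generalized hyperbolic laws through bounds on the median.

\subsection{Contributions of This Study}
First, we prove that $u_c$ changes sign at most once, for every center $c$ and every asymmetric stable law. Perfect skewness is the case $c=M$. Second, we prove the same property for the Thorin class without negative jumps. Third, we deduce that the target of MCCR is strictly monotone in $\sigma$, which answers the questions above for these noise laws.

Section \ref{sec:main} states the single crossing theorem. Section \ref{sec:mccr} applies it to bounded losses and to median regression, and Section \ref{sec:end} concludes. The main theorem is proved in the appendix.

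\section{Skewed Noise: A Single Crossing Theorem}\label{sec:main}

\begin{definition}[Single Crossing Property]
A density $p$ has the single crossing property if for every $c\in\R$ there is $x_c\in[0,\infty]$ such that $u_c\le0$ a.e.\ on $(0,x_c)$ and $u_c\ge0$ a.e.\ on $(x_c,\infty)$.
\end{definition}

Up to location and scale, the stable law with index $\alpha\in(0,2)$ and skewness $\beta\in[-1,1]$ is the infinitely divisible law with no Gaussian part and L\'evy density $(1\pm\beta)|y|^{-1-\alpha}$ on $\pm y>0$. By reflection it suffices to treat $\beta>0$.

Let $\mathcal T_+$ be the class of infinitely divisible laws with any Gaussian part, no negative jumps, and L\'evy density $k(y)/y$ on $y>0$, where $k\not\equiv0$ is completely monotone. It contains all nondegenerate generalized gamma convolutions. Examples are the gamma, lognormal, Pareto and inverse Gaussian laws and their independent sums \cite{bondesson}. Stable laws and laws in $\mathcal T_+$ have unimodal densities with a unique mode \cite{yamazato,sy}.

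\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Let $p$ be a stable density with $0<\alpha<2$ and $0<\beta\le1$. Then
\begin{align}\label{slope}
p'(a)>|p'(b)|\qquad\text{whenever } a<b\text{ and }p(a)=p(b)>0 .
\end{align}
Consequently $p$ has the single crossing property, and its mode $M$ satisfies
\[
p(M+x)>p(M-x)\qquad\text{for all }x>0 .
\]
\item[(ii)] Every law in $\mathcal T_+$ has the single crossing property.
\end{enumerate}
\end{theorem}

To see how the consequences in (i) follow, let $[a,b]=[c(r)-r,c(r)+r]$ be the superlevel set of $p$ of length $2r$, so that $c(0)=M$. Differentiating $p(a)=p(b)$ gives
\begin{align}\label{cprime}
c'(r)=\frac{p'(a)+p'(b)}{p'(a)-p'(b)} .
\end{align}
Thus \eqref{slope} says that $c'(r)>0$. Moreover $u_c(x)$ has the sign of $c(x)-c$, unless $p$ vanishes at both points $c\pm x$. Both consequences follow.

Part (ii) has no general two-sided version, even if the positive jumps dominate the negative ones. Let $p$ be the convolution of the Cauchy density $C$ with a centered unit exponential law. As $x\to\infty$, Taylor expansion gives $u_0(x)\sim-\frac23C'''(x)>0$, while $u_c(x)\sim2cC'(x)<0$ for fixed $c>0$. For small $c>0$, the function $u_c$ therefore passes from positive to negative values. This explains why the proof of (i) must use the exact scaling of stable laws.

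\section{MCCR: A Monotone Path from the Mode to the Mean}\label{sec:mccr}
In this section, \emph{skewed noise} means a law covered by Theorem \ref{main}.

\subsection{Learning with General Bounded Losses}
Let $\ell$ be as in \eqref{risk}, nonconstant, and nondecreasing on $[0,\infty)$.

\begin{theorem}\label{losses}
\begin{enumerate}
\item[(i)] For stable noise with $\beta>0$ and any $\sigma>0$, every minimizer of $R_\sigma$ is strictly larger than the mode.
\item[(ii)] Suppose that $\{t>0:\ell'(t)>0\}=(0,t_0)$ with $t_0\le\infty$, and that $\log\ell'(e^s)$ is concave for $s<\log t_0$. For skewed noise, the set $\{c:R_\sigma'(c)<0\}$ is nondecreasing in $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{main} and \eqref{risk}, $R_\sigma'\le0$ on $(-\infty,M]$ and $R'_\sigma(M)<0$. This gives (i).

For (ii), let $\sigma_1<\sigma_2$ and $R'_{\sigma_1}(c)<0$. If $x_c=0$, then $R'_{\sigma_2}(c)<0$ directly. Otherwise $0<x_c<\sigma_1t_0$. The ratio $\ell'(x/\sigma_2)/\ell'(x/\sigma_1)$ is nondecreasing on $(0,\sigma_1t_0)$; call its value at $x_c$ $\kappa$. Then $\kappa>0$ and
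\[
[\ell'(x/\sigma_2)-\kappa\ell'(x/\sigma_1)]\,u_c(x)\ge0\quad\text{for a.e. }x>0 .
\]
Integrating gives $R'_{\sigma_2}(c)<0$.
\end{proof}

Part (ii) covers the correntropy, Tukey biweight and Geman--McClure losses. The crossing theorem is also necessary for results of this generality. For the window loss $\mathbf 1_{|t|>1}$, the minimizer at scale $\sigma$ is exactly $c(\sigma)$.

\subsection{Learning with MCCR at Intermediate Scales}

\begin{theorem}\label{path}
For skewed noise, $c\mapsto\E e^{-(\varepsilon-c)^2/\sigma^2}$ has a unique critical point $m(\sigma)$, which is a nondegenerate maximum. It satisfies
\[
m'(\sigma)>0,\qquad m(0+)={\sf mode}(\varepsilon),\qquad
m(\infty)=\begin{cases}\E\varepsilon,&\E|\varepsilon|<\infty,\\+\infty,&\text{otherwise.}\end{cases}
\]
There is exactly one $\sigma^\star\in(0,\infty)$ with $m(\sigma^\star)={\sf median}(\varepsilon)$.
\end{theorem}
\begin{proof}
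The derivative of the criterion is a positive multiple of
\[
\Gamma(c,\sigma)=\int_0^\infty xe^{-x^2/\sigma^2}u_c(x)\dd x .
\]
Since $p$ is unimodal and the Gaussian kernel is extended totally positive \cite{karlin}, $\Gamma(\cdot,\sigma)$ has exactly one zero $c=m(\sigma)$, and $\partial_c\Gamma<0$ there. The noise is not symmetric, so $u_c\not\equiv0$. Hence $0<x_c<\infty$ and
\[
\partial_\sigma\Gamma(c,\sigma)=\frac2{\sigma^3}\int_0^\infty(x^2-x_c^2)\,xe^{-x^2/\sigma^2}u_c(x)\dd x>0 .
\]
This proves $m'>0$.

The point $m(\sigma)$ is the mode of a unimodal law that converges weakly to the noise law as $\sigma\to0$, so $m(0+)=M$. As $\sigma\to\infty$, $\Gamma(c,\sigma)\to\E\varepsilon-c$ if the mean is finite. Otherwise $\Gamma(c,\sigma)\to+\infty$: in the stable case $u_c(x)$ is of exact order $x^{-1-\alpha}$ and positive for large $x$, with $\alpha\le1$, and in $\mathcal T_+$ the negative part of $\varepsilon$ is integrable.

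Finally, if $c$ is the median, then $\int_0^\infty\Gamma(c,\sigma)\sigma^{-2}\dd\sigma=\frac{\sqrt\pi}2\int_0^\infty u_c=0$. So $\Gamma(c,\sigma)=0$ for some $\sigma$, and this $\sigma$ is unique because $m'>0$.
\end{proof}

In particular, the median lies strictly between the mode and the mean. Every quantile between $m(0+)$ and $m(\infty)$ is the target of exactly one scale. For stable noise with $\alpha\le1$, this includes all quantiles above the mode.

\subsection{Learning with MCCR for Median Regression}
Suppose each conditional noise law in \eqref{model} is skewed. The population target of MCCR is then $f_\sigma(x)=f^\star(x)+m_x(\sigma)$, where $m_x$ is the path for $\varepsilon|X=x$. These functions increase strictly with $\sigma$ at every $x$. If the noise is independent of $X$, the median scale $\sigma^\star$ is the unique solution of $\mathbb P(Y\le f_\sigma(X))=1/2$. A standard argument then gives error bounds with no moment condition.

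\begin{corollary}
Let $\varepsilon$ be skewed noise, independent of $X$, with median zero. Suppose $f^\star\in\mathcal H$ and the sup-norm covering numbers satisfy $\log\mathcal N(\mathcal H,\eta)\lesssim\eta^{-q}$. Then, with probability at least $1-\delta$,
\[
\|f_{\mathbf z,\sigma^\star}-f^\star\|_{L^2(\rho_X)}^2\lesssim n^{-1/(1+q)}+\frac{\log(2/\delta)}n ,
\]
where $\rho_X$ is the law of $X$ and the constant depends on $\mathcal H$ and on the noise law.
\end{corollary}
\begin{proof}
By Theorem \ref{path} and the boundedness of $\mathcal H$, the excess risk of $f$ is at least a constant times $\|f-f^\star\|^2_{L^2(\rho_X)}$. The loss is bounded and Lipschitz, so the variance of the excess loss is at most a constant times its mean. Bernstein's inequality on an $\eta$-net bounds the excess risk of $f_{\mathbf z,\sigma^\star}$ by a constant times $\eta+(\eta^{-q}+\log(2/\delta))/n$. Take $\eta=n^{-1/(1+q)}$.
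\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
We proved that asymmetric stable densities and densities in $\mathcal T_+$ cross each of their reflections at most once on either side of the center. This yields the perfect skewness of stable laws. It also shows that the scale of MCCR indexes an ordered family of location functions that passes once through the median.

Two questions remain. The scale $\sigma^\star$ is proportional to the scale of the noise, so heteroscedastic median regression needs a locally chosen $\sigma$, whose finite-sample analysis is open. It is also unknown which two-sided Thorin laws have the single crossing property. The example in Section \ref{sec:main} shows that domination of the L\'evy density is not enough.

\appendix
\section{Appendix: Proof of Theorem \ref{main}}
We first count zeros of certain transforms of the density, and use this to treat $\mathcal T_+$. For stable laws we then vary $\beta$ and show that \eqref{slope} cannot fail for a first time. We start from $\beta=0$ if $\alpha\ge1/2$, and from $\beta=1$ if $\alpha<1/2$. Throughout, $\hat h(\xi)=\int e^{i\xi x}h(x)\dd x$, $D=\mathrm d/\mathrm dx$, and zeros are counted with multiplicity.

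\subsection{Counting Zeros}
Call $\varphi:(0,\infty)\to[0,\infty)$ \emph{admissible} if $\int_1^\infty\varphi(s)s^{-3}\dd s<\infty$ and $\varphi$ is the sum of a nondecreasing function with values in $\{0,1,2,\dots\}$ and a measurable function with values in $[0,1]$. Such a splitting exists if, for each integer $j\ge1$, $\varphi-j$ changes sign at most once, from $-$ to $+$. For $\xi\ne0$ put
\[
G[\varphi_+,\varphi_-](\xi)=\exp\sum_\pm\int_0^\infty\Big(\frac1{s\mp i\xi}-\Big(\frac1s\pm\frac{i\xi}{s^2}\Big)\mathbf 1_{s>1}\Big)\varphi_\pm(s)\dd s .
\]
We say that a function has \emph{phases} $\varphi_\pm$ if it equals $Ce^{i\mu\xi-\tau\xi^2/2}G[\varphi_+,\varphi_-]$ for real $C\ne0$, $\mu$ and $\tau\ge0$. Phases add under multiplication. We use two sources of phases.

\begin{itemize}
\item The characteristic function of a law with L\'evy density $\int_0^\infty e^{-s|y|}\varphi_\pm(s)\dd s$ on $\pm y>0$ has phases $\varphi_\pm$. For stable laws, $\varphi_\pm(s)=(1\pm\beta)s^\alpha/\Gamma(1+\alpha)$. For $\mathcal T_+$, $\varphi_+$ is nondecreasing and $\varphi_-=0$.
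\item Let $H$ be holomorphic and zero-free in the upper half-plane, with bounded argument. By the Poisson formula for $\arg H$, the function $H(i\xi)$, extended to $\xi<0$ by conjugation, has phases $\pm\pi^{-1}\arg H(\pm s+i0)$. These may be negative.
\end{itemize}

The next lemma rests on the factorization that Simon \cite{simonbell} and Kwa\'snicki \cite{kw} used to count sign changes of $D^dp$. We apply it to further operators, including
\[
T_{r,\gamma}g(x)=g'(x+r)+g'(x-r)+\gamma\,[g(x+r)-g(x-r)] .
\]

\begin{lemma}\label{zeros}
Let $T$ be one of the following:
\begin{enumerate}
\item[(a)] $P(D)$, where $P$ is a real monic polynomial of degree $d$ with no nonzero real root;
\item[(b)] $T_{r,\gamma}$ with $r>0$ and $-1/r\le\gamma\le0$, in which case we put $d=3$.
\end{enumerate}
Let $\hat h$ be the multiplier of $T$ times a function with admissible phases, where $\varphi_+$ is unbounded. Suppose $\xi^j\hat h$ is integrable for all $j\ge0$. Then $h$ has at most $d$ zeros in $(\inf\operatorname{supp}h,\infty)$.
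\end{lemma}
\begin{proof}
\emph{Sign changes.} We first show that $h$ has at most $d$ sign changes. This bound passes to pointwise limits. Replacing $\varphi_\pm$ by $\varphi_\pm\mathbf 1_{s>\eta}$ decreases $|G|$, so by dominated convergence we may assume that $\varphi_\pm$ vanish on $(0,\eta)$.

Split the phases. Up to a constant and a translation, the integer parts and the Gaussian factor give a P\'olya frequency density $\Pi$, with one exponential factor for each unit jump. It is smooth with bounded derivatives, and convolution with it does not increase the number of sign changes \cite{karlin}. The remaining parts $\tilde\varphi_\pm\in[0,1]$ give $H(i\xi)$, where
\[
H(z)=\exp\sum_\pm\int_\eta^\infty\Big(\frac1{s\mp z}-\frac1s\Big)\tilde\varphi_\pm(s)\dd s .
\]
In the upper half-plane $-\arg z\le\arg H(z)\le\pi-\arg z$, so $zH(z)$ is a Pick function. Its Nevanlinna representation gives $H(z)=b_0+\int(1-z/s)^{-1}\nu(\mathrm ds)$ with $b_0\geq 0$, $\nu\ge0$ and $b_0+\nu(\R)=1$. Hence $H(i\xi)$ is the characteristic function of a weak limit of finite mixtures
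\[
g(x)=\sum_j A_je^{-s_jx}\mathbf 1_{x>0}+\sum_jB_je^{t_jx}\mathbf 1_{x<0},\qquad A_j,B_j\ge0,\quad s_j,t_j>0 .
\]
It suffices to bound the sign changes of $\Pi*Tg$.

In case (a), $Tg$ is nonnegative on $x<0$ and has weak sign $(-1)^d$ on $x>0$. At $0$ it carries a combination of $\delta,\dots,\delta^{(d-1)}$. Approximate this combination by $d$ point masses in a shrinking interval, and delete the regular part on that interval. The resulting sign sequence is contained in one of length $d+2$ that begins with $+$ and ends with $(-1)^d$. By parity it has at most $d$ changes.

In case (b), $s\cosh(sr)+\gamma\sinh(sr)\ge0$ for $s>0$. So $Tg\ge0$ on $x<-r$ and $Tg\le0$ on $x>r$. On $|x|<r$,
\[
Tg(x)=\sum_jA_j(\gamma-s_j)e^{-s_j(x+r)}+\sum_jB_j(t_j-\gamma)e^{t_j(x-r)}
\]
is increasing. There are also atoms at $\pm r$. Whatever their signs, the pattern is contained in $+,-,+,-$.

\emph{Multiplicities.} Let $s>0$ be a jump point of the integer part of $\varphi_+$, and put $\tilde h=h+h'/s$. This lowers $\varphi_+$ by $\mathbf 1_{(s,\infty)}$, so $\tilde h$ satisfies the same hypotheses.

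Suppose $h$ vanishes to orders at least $m_1,\dots,m_k$ at points $x_1<\dots<x_k$ in $(\inf\operatorname{supp}h,\infty)$. Put $N=\sum m_i$ and $x_0=-\infty$. Merging points if necessary, we may assume $h\not\equiv0$ on each $(x_{i-1},x_i)$. Since $(e^{sx}h)'=se^{sx}\tilde h$, the function $\tilde h$ takes both signs in each of these $k$ gaps. It also vanishes to order $m_i-1$ at $x_i$.

So $\tilde h$ has at least $k$ sign changes. It also has a configuration of zeros of the same kind with the same total $N$, and with more points unless all $m_i=1$. Iterating, we reach a function with $N$ sign changes. Hence $N\le d$.
\end{proof}

Apply the lemma with $T=1,D,D^2,D^3$ to a stable density, or to a density in $\mathcal T_+$ with $\varphi_+$ unbounded. Together with Rolle's theorem, it gives the following facts on the interior of the support.
\begin{enumerate}
\item[(F)] We have $p>0$. The only zero of $p'$ is $M$, and $p''(M)<0$. The function $p''$ has exactly three critical points, all nondegenerate: a positive maximum, a negative minimum and a positive maximum.
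\end{enumerate}

\subsection{Laws without Negative Jumps}
\begin{proposition}\label{onesided}
Let $p$ be a density in $\mathcal T_+$ with $\varphi_+$ unbounded, and let $L=\log p$ on the interior $I$ of its support. Then $L'''>0$ wherever $L''<0$. Moreover, $p'''(M)>0$ and \eqref{slope} holds.
\end{proposition}
\begin{proof}
Fix $x$ with $L''(x)=-e<0$, and put $s=L'(x)$, $P(z)=(z-s)^2+e$ and $q=P(D)p$. Then
\[
q(x)=0,\qquad q'(x)=p(x)L'''(x),\qquad P'(D)p(x)=0 .
\]
By Lemma \ref{zeros}, $q$ has at most two zeros in $I$.

We claim $q>0$ near both ends of $I$. The function $g(y)=\exp(-sy)p(y)$ is positive on $I$, and $g''+eg$ has the sign of $q$. By Sturm comparison, $g''+eg\le0$ is impossible on a half-line in $I$. It is also impossible next to a finite endpoint, where $g=g'=0$. This proves the claim. Therefore, if $q'(x)\le0$, then $q>0$ on $I\cap(-\infty,x)$.

Differentiating the L\'evy--Khintchine formula, first for $k(y)\exp(-\eta y)$ and then letting $\eta\to0$, gives
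\[
tp(t)=\mu p(t)-\tau p'(t)+\int_0^\infty[p(t-y)-p(t)\mathbf 1_{y\le1}]k(y)\dd y ,
\]
where $\mu$ is the drift and $\tau$ the Gaussian variance. Apply $P(D)$ and set $t=x$ to get
\[
0=-\tau q'(x)+\int_0^\infty q(x-y)k(y)\dd y .
\]
This rules out $q'(x)\le0$. So $L'''(x)>0$, and in particular $p'''(M)>0$.

It follows that $L''<L''(M)$ to the left of $M$ and $L''>L''(M)$ to the right. On either side, the derivative of $L'^2/2$ with respect to the depth $L(M)-L$ is $-L''$. At a common depth $\Delta>0$, we get $L'(a)^2>2|L''(M)|\Delta>L'(b)^2$.
\end{proof}

This proves Theorem \ref{main}(i) for $\beta=1$. It also proves (ii). Adding a small multiple of an independent positive $\frac12$-stable variable makes $\varphi_+$ unbounded. The single crossing property passes to weak limits, by taking a subsequence along which $x_c$ converges in $[0,\infty]$.

\subsection{Stable Laws: Contact Points}
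Let $\chi(y)$ be $0$, $\mathbf 1_{y\le1}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Define
\begin{gather*}
\cL_\pm g(x)=\int_0^\infty[g(x\mp y)-g(x)\pm y\chi(y)g'(x)]\,y^{-1-\alpha}\dd y,\\
S=\cL_++\cL_-,\qquad A=\cL_+-\cL_-,\qquad\cL=S+\beta A .
\end{gather*}
Let $\Psi$ be the multiplier of $\cL$, and normalize $p=p_\beta$ by $\hat p=e^\Psi$. Then $p$ is smooth in $(x,\beta)$, and
\[
J:=\partial_\beta p=Ap .
\]
The multiplier of $A$ is $i\xi v(\xi)$, where $v(\xi)=C_\alpha|\xi|^{\alpha-1}/(1-\alpha)$ with $C_\alpha>0$ if $\alpha\neq1$, and $v(\xi)=\text{const}-2\log|\xi|$ if $\alpha=1$. Computing $\xi\hat p'(\xi)$ gives the scaling identity
\begin{align}\label{scaling}
\alpha\cL p+(xp)'+\omega p'=0,\qquad\omega=2\beta\mathbf 1_{\alpha=1}.
\end{align}
We also use the standard tail expansion \cite{zolotarev}: for all $j,k\ge0$, uniformly in $\beta$,
\begin{align}\label{tails}
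\partial_\beta^j\partial_x^k\big[p_\beta(\pm x)-(1\pm\beta)x^{-1-\alpha}\big]=o(x^{-1-\alpha-k}),\qquad x\to\infty .
\end{align}
To obtain this uniform form, move the contour of the inversion integral over $\xi>0$ to a short oblique segment followed by a horizontal half-line, and expand $e^\Psi$ to first order on the segment.

If a bounded smooth $g$ with bounded derivatives has $g(x)=g'(x)=g''(x)=0$, integration by parts gives
\begin{align}\label{ibp}
\cL_\pm g(x)=\int_0^\infty\frac{g(x\mp y)}{y^{1+\alpha}}\dd y,\qquad
(\cL_\pm g)'(x)=\mp(1+\alpha)\int_0^\infty\frac{g(x\mp y)}{y^{2+\alpha}}\dd y .
\end{align}

The midpoint $c(r,\beta)$ solves $\int_{-1}^1p'(c+rt)\dd t=0$. By (F) and the implicit function theorem, it is smooth and even in $r$. So
\[
W(r,\beta)=\partial_rc(r,\beta)/r
\]
is smooth, with $W(0,\beta)=-p'''(M)/(3p''(M))$ and $W(r,0)=0$. By \eqref{cprime}, it remains to prove that $W>0$ for $0<\beta<1$.

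\begin{lemma}\label{far}
For each $\beta_1<1$ there is $R$ such that $W(r,\beta)>0$ for $r\ge R$ and $0<\beta\le\beta_1$.
\end{lemma}
\begin{proof}
By \eqref{tails}, $r^{1+\alpha}p_\beta(rx)\to(1\pm\beta)|x|^{-1-\alpha}$ with all derivatives in $(x,\beta)$, locally uniformly on $\pm x>0$. By the implicit function theorem and \eqref{cprime}, both $c/r$ and $\partial_rc$ converge in $C^1([0,\beta_1])$ to $(\varrho-1)/(\varrho+1)$, where $\varrho^{1+\alpha}=(1+\beta)/(1-\beta)$. This limit has positive derivative in $\beta$, and $\partial_rc=0$ at $\beta=0$.
\end{proof}

Call $(r,\beta)$, with $r\ge0$ and $0\le\beta<1$, a \emph{contact point} if $W(\cdot,\beta)\ge0$ and $W(r,\beta)=0$. At such a point write $c=c(r,\beta)$, $a=c-r$, $b=c+r$ and $u=u_c$, viewed as an odd function on $\R$. Put $h=Tp$, where
\[
T=T_{r,\gamma},\quad\gamma=\frac{p''(b)}{|p'(b)|}\quad(r>0);\qquad\quad
T=D^3+\gamma D,\quad\gamma=-\frac{p''''(M)}{p''(M)}\quad(r=0).
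\]

\begin{lemma}\label{contact}
At a contact point the following hold.
\begin{enumerate}
\item[(i)] $u\le0$ on $(0,r)$ and $u\ge0$ on $(r,\infty)$. If $r>0$, then $u(r)=u'(r)=u''(r)=0$ and $\gamma>-1/r$. If $r=0$, then $u(x)=O(x^5)$ and $\gamma>0$.
\item[(ii)] $h(c)=h'(c)=0$ and $h''(c)\ge0$.
\item[(iii)] $\partial_\beta W(r,\beta)$ has the sign of $\cL_+h(c)$. If $\beta>0$, it also has the sign of $-Sh(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The signs of $u$ hold because $c(\cdot,\beta)$ is nondecreasing.

Let $r>0$. By \eqref{cprime}, $u(r)=u'(r)=0$, and the signs of $u$ force $u''(r)=0\le u'''(r)$. Thus
\begin{align}\label{match}
p(a)=p(b),\qquad p'(a)=-p'(b),\qquad p''(a)=p''(b),
\end{align}
and (ii) follows, with $h''(c)=u'''(r)$. If $\gamma\le0$, then (F) gives $p''<p''(b)$ on $(a,b)$. Integrating yields $-2|p'(b)|<2rp''(b)$, that is, $\gamma>-1/r$. Next, $\partial_\beta c=(J(b)-J(a))/(2p'(a))$. Differentiating \eqref{cprime} therefore gives $\partial_\beta W=TJ(c)/(2rp'(a))$.

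Let $r=0$. Then $c=M$ and $p'''(M)=0$, so $\gamma>0$ by (F). Also $u(x)=p^{(5)}(M)x^5/60+O(x^7)$, so $h''(M)=p^{(5)}(M)\ge0$, and (ii) follows. Since $\partial_\beta M=-J'(M)/p''(M)$, we get $\partial_\beta W=TJ(M)/(3|p''(M)|)$.

In both cases $TJ=Ah$. Moreover $T(xp')(c)=0$, by \eqref{match} if $r>0$ and by $p'(M)=p'''(M)=0$ if $r=0$. Applying $T$ to \eqref{scaling} thus gives $\cL h(c)=0$. Hence $(1-\beta)Ah(c)=2\cL_+h(c)$ and $\beta Ah(c)=-Sh(c)$, which proves (iii).
\end{proof}

\subsection{The Case $1/2\le\alpha<2$}
For $\lambda\in\R$ put $w=J+\lambda p'$, so that $\hat w=i\xi(v-\lambda)\hat p$. Computing $\xi\hat w'(\xi)$ gives
\begin{align}\label{wscaling}
\alpha\cL w+(xw)'+\alpha w+\omega w'=\kappa p',\qquad
\kappa=\begin{cases}(\alpha-1)\lambda,&\alpha\ne1,\\-2,&\alpha=1.\end{cases}
\end{align}

\begin{lemma}\label{wzeros}
Let $1/2\le\alpha<2$ and $0\le\beta<1$. Then $w$ has at most three zeros. If $b$ is a triple zero, then $w<0$ on $(-\infty,b)$, $w>0$ on $(b,\infty)$, and $\kappa<0$.
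\end{lemma}
\begin{proof}
By \eqref{tails}, $w<0$ near $-\infty$ and $w>0$ near $+\infty$. So the sign statement follows from the zero count. Put $\nu=(\alpha-1)/2$.

Suppose $\kappa<0$. Then $\lambda=v(\sqrt{t_0})$ for some $t_0>0$, and $v(\xi)-\lambda$ is a constant multiple of $(\xi^2-t_0)F(\xi^2)$, where
\[
F(t)=\frac{t^\nu-t_0^\nu}{\nu(t-t_0)}=\frac{\sin\pi\nu}{\pi\nu}\int_0^\infty\frac{y^\nu\dd y}{(y+t)(y+t_0)} .
\]
For $\nu=0$ these expressions are read as limits. The function $F(-z^2)$ is zero-free with bounded argument in the upper half-plane. Both its phases equal
\[
\frac1\pi\arg\Big(\frac{t_0^\nu s^{-2\nu}-\cos\pi\nu}\nu+i\,\frac{\sin\pi\nu}\nu\Big)\in(0,1).
\]
This increases with $s$, since the real part decreases. So $F(\xi^2)\hat p$ has nondecreasing phases, and Lemma \ref{zeros} applies with $T=D(D^2+t_0)$.

Suppose $\kappa\ge0$, so that $\alpha\ne1$. Up to a constant factor, $v-\lambda$ equals $|\xi|^{2\nu}+\lambda_0$ with $\lambda_0\ge0$. Write this as $\xi^2F(\xi^2)$ if $\alpha>1$, and as $F(\xi^2)$ if $\alpha<1$. Both phases of $F(-z^2)$ equal $\vartheta-\delta(s)/\pi\ge0$, where
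\[
\begin{array}{lll}
\vartheta=1,&\delta(s)=\arg(\lambda_0+s^{\alpha-1}e^{i\pi\nu}),&\text{if }\alpha>1,\\[2pt]
\vartheta=|\nu|,&\delta(s)=\arg(1+\lambda_0s^{1-\alpha}e^{i\pi|\nu|}),&\text{if }\alpha<1 .
\end{array}
\]
As $\cos\pi\nu>0$, $\delta$ is a nonnegative concave function of $s^{|\alpha-1|}$. Since $|\alpha-1|\le\alpha$, the ratio $\delta(s)/s^\alpha$ is nonincreasing. This is the only place where $\alpha\ge1/2$ is used.

Each phase of $F(\xi^2)\hat p$ has the form $Cs^\alpha+\vartheta-\delta(s)/\pi$ with $C>0$. It exceeds an integer $j\ge1$ exactly when $C>(j-\vartheta+\delta(s)/\pi)s^{-\alpha}$, and the right side is nonincreasing. So the phases are admissible.

If $\alpha<1$, Lemma \ref{zeros} with $T=D$ allows only one zero. If $\alpha>1$, the lemma with $T=D^3$ allows three. In that case a triple zero $b$ would give $0<\int(x-b)w(x)\dd x=-\lambda\le0$, which is impossible.
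\end{proof}

Define
\[
Q=Jp''-J'p' .
\]
For every $\lambda$ we have $Q=wp''-w'p'$ and $Q'=wp'''-w''p'$. By \eqref{tails}, $Q(x)\sim(1+\alpha)(1+\beta)x^{-4-2\alpha}$ as $x\to\infty$, uniformly in $\beta\in[0,1]$. We prove together that, for $0<\beta<1$,
\begin{align}\label{joint}
W(\cdot,\beta)>0\ \text{ on }[0,\infty)\qquad\text{and}\qquad Q>0\ \text{ on }[M,\infty).
\end{align}

\medskip\noindent\emph{Step 1: at a contact point with $Q>0$ on $(M,\infty)$, we have $\partial_\beta W>0$.}
By Lemma \ref{contact}(iii), we must show that $\cL_+h(c)>0$.

Suppose $r=0$ or $\gamma\le0$. By Lemmas \ref{zeros} and \ref{contact}(i), $h$ has at most three zeros. By \eqref{tails}, $h$ is asymptotic at $\pm\infty$ to a positive multiple of $p'$, so it starts positive and ends negative. It has a zero of order at least two at $c$. If the third zero were to the left of $c$, we would have $h''(c)<0$, contrary to Lemma \ref{contact}(ii). So $h>0$ on $(-\infty,c)$, and
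\[
\cL_+h(c)=\int_0^\infty h(c-y)y^{-1-\alpha}\dd y>0 .
\]

Suppose $r>0$ and $\gamma>0$. Use $\cL_+p=J+\cL_-p$ at $b$, together with $\cL_-u(x)=\cL_-p(c+x)-\cL_+p(c-x)$. This gives
\[
\cL_+h(c)=[J'(b)+\gamma J(b)]+[(\cL_-u)'(r)+\gamma\cL_-u(r)] .
\]
The first bracket equals $Q(b)/|p'(b)|>0$. The second is nonnegative by \eqref{ibp}, because $u\ge0$ on $(r,\infty)$.

\medskip\noindent\emph{Step 2: if $\beta<1$, $Q\ge0$ on $(M,\infty)$ and $Q(b)=0$ at some $b>M$, then $\partial_\beta Q(b)>0$.}
Choose $\lambda$ so that $w(b)=0$. Since $Q(b)=Q'(b)=0$, this zero is triple. Equation \eqref{wscaling} and its derivative give
\begin{align}\label{two}
\alpha\cL w(b)=\kappa p'(b),\qquad\alpha(\cL w)'(b)=\kappa p''(b).
\end{align}
By Lemma \ref{wzeros} and \eqref{ibp}, we have $\kappa<0$, $(\cL_\pm w)'(b)>0$ and $\cL_+w(b)<0$. The second identity in \eqref{two} then forces $p''(b)<0$.

Put $\Lambda g=g(b)p''(b)-g'(b)p'(b)$. The signs just found give $\Lambda\cL_+w>0$, and \eqref{two} gives $\Lambda\cL w=0$. Differentiating $Q=wp''-w'p'$ in $\beta$ with $\lambda$ fixed, we obtain
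\[
\partial_\beta Q(b)=\Lambda Aw=\frac2{1-\beta}\,\Lambda\cL_+w>0 .
\]

\medskip\noindent\emph{Step 3: \eqref{joint} holds for small $\beta>0$.}
At $\beta=0$ every $w$ is odd. If $Q(b)=0$ for some $b>0$, then some $w$ would have double zeros at $\pm b$, contrary to Lemma \ref{wzeros}. So $Q>0$ on $(0,\infty)$. Every $(r,0)$ is a contact point, so Step 1 gives $\partial_\beta W(r,0)>0$. With Lemma \ref{far}, this yields $W>0$ for small $\beta>0$.

Now let $\tilde Q(x,\beta)$ be the value of $Q$ at $M+x$. At $\beta=0$, take $\lambda=\partial_\beta M=-J'(0)/p''(0)$. Then $w$ has a triple zero at $0$, and
\[
\partial_\beta\tilde Q(0,0)=p''(0)\,Aw(0)>0
\]
by Lemma \ref{wzeros} and \eqref{ibp}. Since $\tilde Q(x,0)\ge0$ for $x\ge0$, we get $\tilde Q>0$ for small $x\ge0$ and small $\beta>0$. The remaining $x$ are covered by continuity and the tail estimate for $Q$.

\medskip\noindent\emph{Step 4: conclusion.}
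Suppose \eqref{joint} fails for some $\beta<1$. By Step 3, Lemma \ref{far} and the tail estimate for $Q$, there is a smallest such value $\beta^*>0$. At $\beta^*$ both inequalities hold weakly. Then $u_M\ge0$ on $(0,\infty)$ and $u_M\not\equiv0$, so
\[
Q(M)=J(M)p''(M)=|p''(M)|\int_0^\infty u_M(y)y^{-1-\alpha}\dd y>0 .
\]
A zero $b>M$ of $Q$ would have $\partial_\beta Q(b)\le0$ by minimality of $\beta^*$, contradicting Step 2. So $Q>0$ on $[M,\infty)$. A zero of $W$ would have $\partial_\beta W\le0$, contradicting Step 1. This proves \eqref{joint}.

\subsection{The Case $0<\alpha<1/2$}
Here, for $\xi>0$ and $z=i\xi$,
\[
-\Psi=k_+(-z)^\alpha+k_-z^\alpha=k\,\xi^\alpha e^{-i\alpha(\pi/2-\theta)},\qquad k_\pm=(1\pm\beta)|\Gamma(-\alpha)| .
\]
The constant $k>0$ is continuous in $\beta$. For $0<\beta<1$ we have $0<\theta<\pi/2$, and $\theta\to0$ as $\beta\to1$. Fourier inversion shows that $p'(0)$ is a positive multiple of $\sin2\theta$, so $M>0$.

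\medskip\noindent\emph{Step 1: $xp''(x)<(2+\alpha)|p'(x)|$ for $x>M$ and $0<\beta<1$.}
Let $q=p-\cL p$, so that $\hat q=(1-\Psi)e^\Psi$. By \eqref{scaling}, $\alpha q=(1+\alpha)p+xp'$.

Since $\alpha<1/2$, the function $1+k_+(-z)^\alpha+k_-z^\alpha$ has positive real part in the upper half-plane. With $t=s^\alpha$ and $\zeta_\pm=k_\mp+k_\pm e^{i\pi\alpha}$, the phases of $\hat q$ are therefore
\[
\pi^{-1}\big[t\operatorname{Im}\zeta_\pm-\arg(1+t\zeta_\pm)\big].
\]
They vanish at $t=0$ and are increasing, because $\partial_t\arg(1+t\zeta)=\operatorname{Im}\zeta/|1+t\zeta|^2$ and $\operatorname{Re}\zeta_\pm>0$. So $q$ is a probability density, and $q'$ has only one zero by Lemma \ref{zeros}. As $\alpha q'(M)=Mp''(M)<0$, we get $\alpha q'=(2+\alpha)p'+xp''<0$ on $[M,\infty)$.

\medskip\noindent\emph{Step 2: at a contact point with $\beta>0$, we have $\partial_\beta W<0$.}
By Lemma \ref{contact}(iii), we must show that $Sh(c)>0$. Note that $u\not\equiv0$.

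If $r=0$, then $u\ge0$ on $(0,\infty)$, $u(y)=O(y^5)$ and $\gamma>0$. Integration by parts gives
\[
Sh(c)=\int_0^\infty\frac{u'''(y)+\gamma u'(y)}{y^{1+\alpha}}\dd y
=(1+\alpha)\int_0^\infty u(y)\Big[\frac{(2+\alpha)(3+\alpha)}{y^{4+\alpha}}+\frac\gamma{y^{2+\alpha}}\Big]\dd y>0 .
\]

If $r>0$, then \eqref{ibp} and the oddness of $u$ give
\[
Sh(c)=(Su)'(r)+\gamma Su(r)=\int_0^\infty u(x)\,(\partial_rK+\gamma K)\dd x,\qquad
K=|x-r|^{-1-\alpha}-(x+r)^{-1-\alpha}.
\]
For $x>r$, we have $K=(1+\alpha)\int_{-r}^r(x+t)^{-2-\alpha}\dd t$. Convexity of the integrand gives $\partial_rK\ge K/r$. Since $\gamma>-1/r$, it follows that $\partial_rK+\gamma K>0$.

For $x<r$, we have $K=(1+\alpha)\int_{-x}^x(r+t)^{-2-\alpha}\dd t$. So $-\partial_rK/K$ is $2+\alpha$ times the mean of $1/(r+t)$ under a decreasing weight on $[-x,x]$. By Jensen's inequality, it is at least $(2+\alpha)/r$. Since $c\ge M>0$, we have $b>r$, and Step 1 gives $\gamma<(2+\alpha)/b<(2+\alpha)/r$. Hence $\partial_rK+\gamma K<0$.

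These signs match those of $u$, so $Sh(c)>0$.

\medskip\noindent\emph{Step 3: there are $\beta_1<1$ and $R$ with $W(r,\beta)>0$ for $r\ge R$ and $\beta_1\le\beta<1$.}
Comparing characteristic functions shows that $p$ is the density of $Z(\cos\theta+C\sin\theta)$. Here $C$ is standard Cauchy and independent of the positive variable $Z$, which has $\E e^{-sZ}=e^{-ks^\alpha}$. Thus
\[
p(x)=\frac1\pi\,\E\,\frac{Z\sin\theta}{x^2-2xZ\cos\theta+Z^2}.
\]
The variable $Z$ has all negative moments and a density of order $t^{-1-\alpha}$ at infinity. So, uniformly for $x\le0$ and $\beta$ near $1$,
\begin{align}\label{left}
p(x)\asymp\theta\,\E\frac Z{(|x|+Z)^2}\asymp\frac\theta{(1+|x|)^{1+\alpha}},\qquad
p'(x)\asymp\theta\,\E\frac Z{(|x|+Z)^3}\asymp\frac\theta{(1+|x|)^{2+\alpha}} .
\end{align}

Choose $a_1>0$ at which $p_1$, $p_1'$ and $p_1''$ are positive. For $\beta$ near $1$ the same holds for $p_\beta$, which by (F) is then convex on $(-\infty,a_1]$. Let $[a,b]$ be the superlevel set of length $2r$. Its height is at most $1/(2r)$. Hence, uniformly for $\beta$ near $1$, we have $b\to\infty$ as $r\to\infty$, and $a<a_1$ for large $r$. By \eqref{tails}, for large $r$,
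\[
p(b)\ge b^{-1-\alpha},\qquad|p'(b)|/p(b)\le2/b .
\]

If $a\le0$, then \eqref{left} and $p(a)=p(b)$ give $(1+|a|)/b\lesssim\theta^{1/(1+\alpha)}$. So $p'(a)/p(a)\asymp1/(1+|a|)$ exceeds $2/b$ once $\beta$ is close to $1$.

If $0<a<a_1$, convexity and \eqref{left} give
\[
p(a)\le p(0)+a_1p'(a)\lesssim p'(0)+p'(a)\le2p'(a).
\]
So again $p'(a)/p(a)>2/b$ for large $r$. In both cases $W>0$.

\medskip\noindent\emph{Step 4: conclusion.}
By Proposition \ref{onesided}, $W(\cdot,1)>0$. Suppose $W\le0$ at some point with $\beta=\beta_0\in(0,1)$. By Step 3 and Lemma \ref{far}, the set $\{(r,\beta):W\le0,\ \beta_0\le\beta\le1\}$ is compact. Take a point in it with the largest $\beta$. This $\beta$ is less than $1$, the point is a contact point, and $\partial_\beta W\ge0$ there. This contradicts Step 2 and completes the proof of Theorem \ref{main}. \qed

\begin{thebibliography}{99}
\bibitem{bondesson} L. Bondesson. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, 1992.
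\bibitem{feng} Y. Feng. New insights into learning with correntropy based regression. arXiv:2006.11390, 2020.
\bibitem{ffs} Y. Feng, J. Fan, and J. A. K. Suykens. A statistical learning approach to modal regression. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{fhsys} Y. Feng, X. Huang, L. Shi, Y. Yang, and J. A. K. Suykens. Learning with the maximum correntropy criterion induced losses for regression. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{fy} Y. Feng and Y. Ying. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. arXiv:1803.00183, 2018.
\bibitem{go} R. E. Gaunt and F. Ouimet. Bounds for the median of the generalized hyperbolic and related distributions. arXiv:2609.20212, 2026.
\bibitem{hall} P. Hall. On unimodality and rates of convergence for stable laws. \emph{J. London Math. Soc.}, 30, 1984.
\bibitem{hsw} T. Hasebe, T. Simon, and M. Wang. Some properties of the free stable distributions. arXiv:1805.01133, 2018.
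\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{knpw} Y. Kovchegov, A. Negr\'on, C. Pertel, and C. Wang. Extensions of true skewness for unimodal distributions. arXiv:2209.11139, 2022.
\bibitem{kw} M. Kwa\'snicki. A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.}, 373, 2020.
\bibitem{liu} W. Liu, P. P. Pokharel, and J. C. Pr\'incipe. Correntropy: properties and applications in non-Gaussian signal processing. \emph{IEEE Trans. Signal Process.}, 55, 2007.
\bibitem{runnenburg} J. Th. Runnenburg. Mean, median, mode. \emph{Statist. Neerlandica}, 32, 1978.
\bibitem{sy} K. Sato and M. Yamazato. On distribution functions of class $L$. \emph{Z. Wahrsch. Verw. Gebiete}, 43, 1978.
\bibitem{simon} T. Simon. Comparing Fr\'echet and positive stable laws. \emph{Electron. J. Probab.}, 19, 2014.
\bibitem{simonbell} T. Simon. Positive stable densities and the bell-shape. \emph{Proc. Amer. Math. Soc.}, 143, 2015.
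\bibitem{yamazato} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.}, 6, 1978.
\bibitem{zolotarev} V. M. Zolotarev. \emph{One-Dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{thebibliography}

\end{document}
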